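# Monotone Likelihood, Collapsing Returns: Tight Limits on the Stability of Trust Region Reward Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust Region Reward Optimization (TRRO) and its practical version PIRO (Chen et al., 2025) aim to stabilize inverse reinforcement learning by raising the likelihood of the expert at every reward update. Stability, however, is usually judged by the learner's true return. We ask how often that return can *collapse*, meaning fall by $\epsilon H$ with $H=1/(1-\gamma)$, while the likelihood increases. We assume linear rewards with bounded features, bounded initial and expert parameters, a realizable expert, exact policies and expectations, and non-summable step sizes that guarantee monotone likelihood. For a small constant $\epsilon$, the worst-case number of collapses depends on the norm of the trust region.

- With PIRO's on-policy norm it is $\Theta(H)$, however small the steps are, because the policy can cycle.
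- With TRRO's maximum norm it is $\Theta(H)$ at the full step size and $\Theta(\sqrt H)$ for small steps.
- With the Euclidean norm it is $\Theta(\sqrt{\log H})$.

Thus the likelihood guarantee cannot be upgraded to a horizon-free bound on collapses for any of these norms, and the choice of norm changes the count exponentially.

## 1 Introduction

Inverse reinforcement learning (IRL) fits a reward whose optimal policy reproduces an expert. Adversarial IRL is known to oscillate. Chen et al. [1] propose to remove this instability by increasing the likelihood of expert behavior at every step. Their framework, TRRO, maximizes a local surrogate minus a penalty on the maximum change in reward. Their algorithm, PIRO, measures the change by an $L^2$ norm on expert and learner samples. They present both as inverse counterparts of trust region policy optimization [2].

The analogy leaves a **gap**. In forward RL, the quantity guaranteed to improve is the return. In IRL the guarantee concerns the likelihood, while the learning curves offered as evidence of stability show the true return. *How much does monotone likelihood restrict those curves?*

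We answer by counting collapses of the true return. Our **key observation** is that the return gap to the expert is a linear functional of the likelihood *gradient*. A trust-region method controls the likelihood, but how freely its gradient can move depends on the norm.

The following results hold for linear rewards, a realizable expert and exact computation (Sec. 2), with the admissible steps of Sec. 3. The lower bounds require non-summable step sizes.

- **On-policy norm.** In an MDP with three features, two actions and at most 65 states, the policy circles $\Omega(H)$ times while the likelihood strictly increases. Every turn causes a collapse of size $\Omega(H)$, and smaller steps do not help. This count is optimal. (Secs. 3 and 4.1)
- **Maximum norm.** A five-state MDP with state-only rewards forces $\Omega(\sqrt H)$ collapses, and this is optimal for small steps. At the full step size the worst case is $\Theta(H)$. (Sec. 4.2)
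- **Euclidean norm.** For $H^{-1/50}\le\epsilon\le1/30$, the worst-case number of collapses of size $\epsilon H$ is $\Theta(\epsilon^{-2}\sqrt{\log H})$. The upper bound does not depend on the numbers of states, actions or features. (Sec. 5)

## 2 Preliminaries

### 2.1 Maximum Likelihood IRL

Consider a finite MDP with initial distribution $\eta$, discount $\gamma$ and horizon $H=1/(1-\gamma)$. Rewards are linear: $r_\theta=\langle\theta,\phi\rangle$ with $\|\phi(s,a)\|_2\le1$. The soft-optimal policy is $\pi_\theta=\exp(Q_\theta-V_\theta)$, where
$$Q_\theta=r_\theta+\gamma PV_\theta,\qquad V_\theta(s)=\log\textstyle\sum_a e^{Q_\theta(s,a)}.$$
Let $\rho_\theta$ be its discounted occupancy measure, normalized to have mass one, and let $\mu_\theta=\mathbb E_{\rho_\theta}\phi$.

An *instance* consists of such an MDP, an initial parameter $\theta_0$ and a true parameter $\theta_E$, with $\|\theta_0\|_2,\|\theta_E\|_2\le1$. The expert is $\pi_{\theta_E}$, with occupancy $\rho_E$ and feature mean $\mu_E$. By [3, Lemma 1] and [1, Proposition 1], the log-likelihood satisfies
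$$\ell(\theta):=H\,\mathbb E_{\rho_E}\log\pi_\theta=H\langle\theta,\mu_E\rangle-\mathbb E_\eta V_\theta,\qquad \nabla\ell(\theta)=H(\mu_E-\mu_\theta).$$

### 2.2 Collapses of the Return

Given iterates $\theta_0,\theta_1,\dots$, put $R_k=\langle\theta_E,\mu_{\theta_k}\rangle$ and $R_E=\langle\theta_E,\mu_E\rangle$. Then $HR_k$ is the true discounted return of the $k$-th policy.

For $\epsilon\in(0,1]$, an *$\epsilon$-collapse* is a pair $s<t$ with $R_t\le R_s-\epsilon$. We write $N_\epsilon$ for the supremum of the numbers of $\epsilon$-collapses that can be chosen with $s_1<t_1\le s_2<t_2\le\cdots$.

## 3 A Unified View of Trust-Region Reward Updates

For linear rewards, the surrogate of [1] is the tangent
$$\ell_{\theta_k}(\theta)=\ell(\theta_k)+\langle\nabla\ell(\theta_k),\theta-\theta_k\rangle.$$
TRRO subtracts $C\|r_\theta-r_{\theta_k}\|_\infty$ with $C\ge2|\mathcal A|H^2$. The tangent gains at most $2H\|r_\theta-r_{\theta_k}\|_\infty$, so with this constant the reward never changes. We therefore let the step length be free and study
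$$\theta_{k+1}\in\arg\max_\theta\ \ell_{\theta_k}(\theta)-\frac{H^2}{2\alpha_k}\|\theta-\theta_k\|_k^2. \tag{U}$$
The square loses no generality. Away from stationary points, a nonzero step that is optimal under a hard trust region, or under any penalty depending only on $\|\theta-\theta_k\|_k$, solves (U) for some $\alpha_k>0$.

We consider three norms.

- The **maximum norm** $\|v\|_{\sup}=\max_{s,a}|\langle v,\phi(s,a)\rangle|$ is that of TRRO.
- The **on-policy norm** $\big(\mathbb E_{\rho_{\theta_k}}\langle v,\phi\rangle^2+\mathbb E_{\rho_E}\langle v,\phi\rangle^2\big)^{1/2}$ is the population version of PIRO's sampled penalty.
- The **Euclidean norm** $\|v\|_2$ gives gradient ascent. With one-hot features it is the penalty that [1] suggests for tabular problems.

For the first two we assume that all states are reachable and that the features span the parameter space, so that they are norms.

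A run of (U) is *admissible* if every $\alpha_k$ lies in $(0,1]$. For the on-policy norm we also require $\|\theta_{k+1}-\theta_k\|_{\sup}\le1/H$. Admissible runs have the stability property sought in [1].

**Proposition 1.** *For each of the three norms, every admissible run has nondecreasing likelihood. The increase is strict whenever $\nabla\ell(\theta_k)\ne0$. Moreover, $N_\epsilon\le160H/\epsilon^2$.*

*Proof.* In Appendix A.1.

## 4 Limits of PIRO and TRRO

### 4.1 The On-Policy Norm

Our first theorem shows that the order $H$ in Proposition 1 is attained, even by arbitrarily small steps.

**Theorem 2.** *There are absolute constants $c,\epsilon_0>0$ such that, for all sufficiently large $H$, some instance with three features, two actions and at most 65 states has the following property. Every admissible run with the on-policy norm and $\sum_k\alpha_k=\infty$ satisfies $N_{\epsilon_0}\ge cH$. On this instance, every choice of $\alpha_k\in(0,1/24]$ is admissible.*

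*Proof.* In Appendix A.3.

The policy depends on the means of the features, whereas the on-policy norm depends on their second moments. In the example, one reward coordinate makes steady progress and keeps the likelihood increasing. The policy-dependent norm converts part of that progress into a rotation of the other two coordinates. Cycling, the usual symptom of adversarial training, can therefore occur in a method with monotone likelihood.

### 4.2 The Maximum Norm

The maximum norm does not change during training. This limits collapses when the steps are small, but still permits polynomially many.

**Theorem 3.** *Consider admissible runs with the maximum norm.*

*(a) For all sufficiently large $H$, there is a five-state instance with three state-only features and $O(\sqrt H)$ actions on which every run with $\sum_k\alpha_k=\infty$ has $N_{1/6}\ge\sqrt H/50$.*

*(b) If $H\ge2$ and all $\alpha_k\le\alpha$, then $N_\epsilon\le C_\epsilon(\sqrt H+\alpha H\log H)$ on every instance, where $C_\epsilon$ depends only on $\epsilon$.*

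*(c) For all sufficiently large $H$, there is a two-feature instance on which every run with $\alpha_k\equiv1$ has $N_{1/1000}\ge H/5$.*

*Proof.* In Appendix A.4.

Before each collapse in (a), the learner's return is within $0.003H$ of the expert's. The learner repeatedly finds a nearly optimal policy and then abandons it.

## 5 The Euclidean Trust Region

The Euclidean norm gives an exponentially better guarantee, although the dependence on the horizon does not vanish.

**Theorem 4.** *Consider admissible runs with the Euclidean norm.*

*(a) On every instance,*
$$N_\epsilon\le\Big(1+\frac{64}{\epsilon^2}\Big)\Big(1+\sqrt{\log(1+16H/\epsilon^2)}\Big).$$

*(b) There is an absolute $c>0$ such that, for all sufficiently large $H$ and all $\epsilon\in[H^{-1/50},1/30]$, some deterministic instance with three features has $N_\epsilon\ge c\,\epsilon^{-2}\sqrt{\log H}$ for every run with $\sum_k\alpha_k=\infty$.*

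*Proof.* In Appendix A.5.

The factor $\sqrt{\log H}$ cannot be seen in a quadratic model of the likelihood. For a quadratic, each eigencomponent of the gradient $g_k$ shrinks without changing sign. This gives $\|g_s-g_t\|_2^2\le\|g_s\|_2^2-\|g_t\|_2^2$ for $s<t$, and hence only $O(\epsilon^{-2})$ collapses. The example in (b) escapes this bound by turning the gradient gradually, over geometrically shrinking time intervals.

**Corollary 5.** *Fix $0<\epsilon\le\min\{\epsilon_0,10^{-3}\}$. As $H\to\infty$, the worst case of $N_\epsilon$ over instances and admissible runs with $\sum_k\alpha_k=\infty$ is as follows.*

| Norm | Step sizes | Collapses |
|---|---|---|
| On-policy (PIRO) | any admissible | $\Theta(H)$ |
| Maximum (TRRO) | $\alpha_k=1$ | $\Theta(H)$ |
| Maximum (TRRO) | $\alpha_k\le1/(\sqrt H\log H)$ | $\Theta(\sqrt H)$ |
| Euclidean | any admissible | $\Theta(\sqrt{\log H})$ |

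## 6 Related Work

**Likelihood-based IRL.** The closest work is [1], which guarantees monotone likelihood and studies the return experimentally. Zeng et al. [3] give convergence rates. Schlaginhaufen and Kamgarpour [4] give fast statistical rates for the fitted reward and discuss the resulting performance gap. Agrawal et al. [5] exhibit a distillation step that lowers reward. We know of no earlier upper or lower bound on the number of collapses along a likelihood-monotone run.

**Trajectories of convex optimization.** Barzilai, Shamir and Zamani [6] determine when the loss curve of gradient descent is convex, and show that the gradient norm is monotone. Gupta, Balakrishnan and Ramdas [7] bound the path length of the iterates, obtaining order $\sqrt{\log\kappa}$ for high-dimensional quadratics with condition number $\kappa$. Their example also uses geometrically separated scales. Theorem 4 instead counts jumps of the gradient, for which quadratics are easy. Bolte and Pauwels [8] give qualitative examples of oscillation in smooth convex optimization. Prescribing gradients and then building a convex function that has them is the idea of convex interpolation [9].

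**Other ingredients.** The rotating part of our planar field is the familiar learning dynamics of matching pennies [10], to which we add damping of van der Pol type. Lemma 6(a) is a discounted form of the iterative scaling bound [11], and the lower bound in Lemma 6(b) is standard [12, Theorem 2.1.5]. We use both only as tools.

## 7 Conclusion

In the idealized setting studied here, monotone likelihood is compatible with a number of return collapses that is linear in the horizon. The trust-region norm determines how far this can be improved. Of the three norms, only the Euclidean one gives a subpolynomial guarantee, and its order $\sqrt{\log H}$ is optimal for that update.

**Limitations.** We analyze exact solutions of (U). The implementation in [1] uses neural rewards, samples and approximate inner steps, and our worst-case examples do not contradict its experiments. The upper bounds assume a realizable expert. The collapse sizes in Theorems 2 and 3(c) are small constant multiples of $H$.

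**Future work.** For the maximum norm, the exact order at intermediate step sizes remains open. It would also be useful to know whether an efficient update outside (U) can combine monotone likelihood with a horizon-free number of collapses.

## References

[1] Y. Chen et al. Trust region reward optimization and proximal inverse reward optimization algorithm. NeurIPS 2025. arXiv:2509.23135.

[2] J. Schulman, S. Levine, P. Abbeel, M. Jordan, P. Moritz. Trust region policy optimization. ICML 2015.

[3] S. Zeng, C. Li, A. Garcia, M. Hong. Maximum-likelihood inverse reinforcement learning with finite-time guarantees. NeurIPS 2022.

[4] A. Schlaginhaufen, M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599.

[5] R. Agrawal, J. Fein-Ashley, P. Rashidinejad. Reinforcement learning from rich feedback with distributional DAgger. arXiv:2606.05152.

[6] G. Barzilai, O. Shamir, M. Zamani. Are convex optimization curves convex? arXiv:2503.10138.

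[7] C. Gupta, S. Balakrishnan, A. Ramdas. Path length bounds for gradient descent and flow. JMLR, 2021.

[8] J. Bolte, E. Pauwels. Curiosities and counterexamples in smooth convex optimization. Mathematical Programming, 2022.

[9] A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Mathematical Programming, 2017.

[10] P. Mertikopoulos, C. Papadimitriou, G. Piliouras. Cycles in adversarial regularized learning. SODA 2018.

[11] J. Darroch, D. Ratcliff. Generalized iterative scaling for log-linear models. Annals of Mathematical Statistics, 1972.

[12] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

## Appendix A: Proofs

We rescale by $x=H\theta$ and index policies and occupancies by $x$. Put
$$f(x)=-\ell(x/H),\qquad g(x)=\nabla f(x)=\mu_x-\mu_E,$$
$$D(x',x)=f(x')-f(x)-\langle g(x),x'-x\rangle.$$
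Write $f_k=f(x_k)$, $g_k=g(x_k)$ and $\Delta_k=x_{k+1}-x_k$. Let $\|\cdot\|_*$ be the dual of the norm in use at step $k$. Then (U) gives
$$\|\Delta_k\|_k=\alpha_k\|g_k\|_*,\qquad\langle g_k,\Delta_k\rangle=-\alpha_k\|g_k\|_*^2.$$
We also have $\|g\|_2\le2$ and $R_k-R_E=\langle\theta_E,g_k\rangle$.

### A.1 Proof of Proposition 1

**Lemma 6.** *Let $\psi(t)=e^t-1-t$ and $v=x'-x$.*

*(a) $0\le D(x',x)\le\mathbb E_{\rho_x}\psi(\langle v,\phi\rangle)$.*

*(b) For the maximum norm and for the Euclidean norm,*
$$\tfrac12\|g(x')-g(x)\|_*^2\le D(x',x)\le\tfrac12\|v\|^2.$$

*Proof.* (a) Let $u=\langle v,\phi\rangle$, $d=V_{x'}-V_x$ and $q=Q_{x'}-Q_x=(1-\gamma)u+\gamma Pd$. The soft Bellman equation gives $e^{d(s)}=\mathbb E_{a\sim\pi_x}e^{q(s,a)}$. Hence
$$0\le d(s)-\mathbb E_aq(s,a)=\mathbb E_a\psi(q(s,a))-\psi(d(s)).$$
Evaluate this along a trajectory of $\pi_x$, weight time $t$ by $\gamma^t$, sum and take expectations. The middle expression telescopes to $\mathbb E_\eta d-\mathbb E_{\rho_x}u=D(x',x)$. By convexity, $\psi(q)\le(1-\gamma)\psi(u)+\gamma P\psi(d)$. So the right side sums to at most $\mathbb E_{\rho_x}\psi(u)-\mathbb E_\eta\psi(d)$, and $\psi\ge0$.

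(b) The implicit function theorem, applied to the Bellman equation, shows that $f$ is smooth. Letting $v\to0$ in (a) gives $0\le v^\top\nabla^2f\,v\le\|v\|_{\sup}^2\le\|v\|_2^2$, which proves the upper bound.

For the lower bound, $\tilde f=f-\langle g(x),\cdot\rangle$ is minimized at $x$. For every $w$,
$$\tilde f(x)\le\tilde f(x'-w)\le\tilde f(x')-\langle g(x')-g(x),w\rangle+\tfrac12\|w\|^2.$$
Optimize over $w$. ∎

The function $f$ is convex and is minimized at $H\theta_E$. Therefore
$$f_0-\min f\le2\|x_0-H\theta_E\|_2\le4H. \tag{1}$$

**We now prove Proposition 1.** Every admissible step satisfies $D(x_{k+1},x_k)\le\frac34\|\Delta_k\|_k^2$. For the two fixed norms this follows from Lemma 6(b). For the on-policy norm, use Lemma 6(a) and $\psi(t)\le\frac34t^2$ for $|t|\le1$. Consequently
$$f_{k+1}\le f_k-\tfrac14\alpha_k\|g_k\|_*^2.$$
This proves monotonicity. With (1), it also gives $\sum_k\alpha_k\|g_k\|_*^2\le16H$.

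Let $G_k=R_k-R_E$. Since $\|\theta_E\|_k\le\sqrt2$, we have $|G_k|\le\sqrt2\|g_k\|_*$. Lemma 6(b) for the Euclidean norm gives
$$|G_{k+1}-G_k|\le\sqrt{2D(x_{k+1},x_k)}\le\sqrt{3/2}\,\alpha_k\|g_k\|_*.$$
The function $\Psi(t)=t|t|$ satisfies
$$\tfrac12(a-b)^2\le|\Psi(a)-\Psi(b)|\le|a-b|(|a|+|b|).$$
Thus $|\Psi(G_{k+1})-\Psi(G_k)|\le5\alpha_k\|g_k\|_*^2$, and the total variation of $\Psi(G_k)$ is at most $80H$. Each collapse uses at least $\epsilon^2/2$ of it. ∎

### A.2 The MDPs Used in the Lower Bounds

All our examples have the following form. Initial states have feature zero. At initial state $i$, action $a$ leads to a possibly random absorbing state. That state has a feature vector $Z$ that does not depend on later actions.

Put $m_{ia}=\gamma\mathbb E[Z\mid i,a]$. The Bellman equation gives
$$\pi_x(a\mid i)\propto e^{\langle x,m_{ia}\rangle},\qquad \mu_x=\sum_{i,a}\eta(i)\pi_x(a\mid i)\,m_{ia},$$
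and
$$\mathbb E_{\rho_x}\phi\phi^\top=\sum_{i,a}\eta(i)\pi_x(a\mid i)\,\gamma\mathbb E[ZZ^\top\mid i,a].$$
In the lower-bound proofs, $H$ is sufficiently large and $o(1)$ refers to $H\to\infty$.

### A.3 Proof of Theorem 2

We first construct a planar field whose rotation survives discretization and small errors. Let $d(t)=\tanh t-2\tanh(t/3)$ and
$$u(y)=\big(-\tanh y_2+\tfrac12d(y_1),\ \tanh y_1+\tfrac12d(y_2)\big).$$

**Lemma 7.** *There are a nonempty compact set $K\subset\mathbb R^2\setminus\{0\}$ and constants $\zeta,\omega>0$ with the following property. If $y\in K$, $0<s\le\zeta$ and $\|\xi\|_2\le\zeta$, then $y+s(u(y)+\xi)\in K$, and this step advances the polar angle by an amount in $[\omega s,\pi/4]$.*

*Proof.* For $t\ge0$ we have $\frac13\tanh t\le\tanh(t/3)\le\tanh t$. By oddness, $|d(t)|\le|\tanh t|$ and $d(t)\tanh t\le1/3$ for all $t$. Also, $d(t)\tanh t$ is positive for small $t\ne0$ and tends to $-1$ as $|t|\to\infty$.

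Let $W(y)=\log\cosh y_1+\log\cosh y_2$. Then
$$\langle\nabla W,u\rangle=\tfrac12\big(d(y_1)\tanh y_1+d(y_2)\tanh y_2\big).$$
This is positive on a sufficiently small level set $\{W=W_-\}$ with $W_->0$, and negative on a sufficiently large one $\{W=W_+\}$. Take $K=\{W_-\le W\le W_+\}$.

The rearrangement inequality gives
$$|y_1d(y_2)|+|y_2d(y_1)|\le y_1\tanh y_1+y_2\tanh y_2.$$
Hence, on $K$,
$$y_1u_2-y_2u_1\ge\tfrac12(y_1\tanh y_1+y_2\tanh y_2)>0.$$

A step changes $W$ by $s(\langle\nabla W,u\rangle+O(\zeta))$ and changes the angle by $s((y_1u_2-y_2u_1)/\|y\|_2^2+O(\zeta))$, uniformly on $K$. For small $\zeta$, compactness gives the bounds on the angle. It also shows that steps near either boundary move $W$ inward. Steps starting elsewhere are too short to leave $K$. ∎

**The instance.** There are five equally likely initial states $0,\dots,4$ and two actions, $+$ and $-$. Write $x=(x^0,x')\in\mathbb R\times\mathbb R^2$. Let $\beta\in(0,1/5]$ be an absolute constant, fixed below. Define
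$$(\kappa_1,\dots,\kappa_4)=(e_1,\ e_2,\ e_1/3,\ e_2/3),$$
$$c_1=(\tfrac12,1),\quad c_2=(-1,\tfrac12),\quad c_3=(-1,0),\quad c_4=(0,-1),\quad c_0=-\tfrac12\textstyle\sum_{i=1}^4c_i,$$
and
$$S(c)=\frac1{12}\begin{pmatrix}1&-c^\top/3\\-c/3&I\end{pmatrix}.$$
The map $S$ is affine, its values have trace $1/4$, and $S(c)\succeq I/24$ when $\|c\|_2\le3/2$. We prescribe the following moments.

| Initial state | $m_{i,\pm}$ | $\gamma\mathbb E[ZZ^\top\mid i,\pm]$ |
|---|---|---|
| $i=0$ | $\pm(1/5,0)$ | $S(c_0)$ |
| $i\ge1$ | $\pm(0,\beta\kappa_i)$ | $S(\pm c_i)$ |

These moments can be realized. For $\gamma>0.96$, each covariance $\Sigma=S/\gamma-mm^\top/\gamma^2$ is positive definite. If $(\lambda_l,b_l)$ are its eigenvalues and unit eigenvectors, let $Z=m/\gamma\pm\sqrt{\operatorname{tr}\Sigma}\,b_l$, each with probability $\lambda_l/(2\operatorname{tr}\Sigma)$. Then $\|Z\|_2\le1$, and there are at most $5+10\cdot6=65$ states.

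Let $\theta_E=(\frac12,\frac12,\frac12)$ and $y=\beta x'$. Start at $x^0=-H/2$ with $y\in K$. This gives $\|\theta_0\|_2\le1$ for large $H$.

**The update.** Let $z_i=\pi_x(+\mid i)-\pi_x(-\mid i)$. Then $z_0=\tanh(x^0/5)$ and $z_i=\tanh\langle\kappa_i,y\rangle$ for $i\ge1$, so
$$\textstyle\sum_{i=1}^4z_ic_i=u(y).$$
The expert's values are $z_i^E=1-o(1)$. The Gram matrix of the on-policy norm is therefore
$$M=2S\Big(\tfrac1{10}\big[2c_0+\textstyle\sum_{i\ge1}(z_i+z_i^E)c_i\big]\Big)=2S\big(u(y)/10\big)+o(1).$$
We have $M\succeq I/12$ everywhere, and $\Delta_k=-\alpha_kM^{-1}g_k$. Hence $\|\Delta_k\|_2\le24\alpha_k$, which proves the last sentence of the theorem.

While $x^0\le-H/4$, we have $z_0=-1+o(1)$ and
$$-g=(2/25,0)+O(\beta)+o(1).$$
Moreover $\|u\|_2^2\le9/2$, and
$$2S(u/10)\,(1,u/30)^\top=\tfrac16\big(1-\|u\|_2^2/900,\ 0\big)^\top.$$
For small $\beta$ and large $H$, it follows that
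$$\Delta_k=h_k\Big(1,\ \frac{u(y_k)+\xi_k}{30}\Big),\qquad 0.4\alpha_k\le h_k\le0.5\alpha_k,\qquad\|\xi_k\|_2=O(\beta)+o(1),$$
where the constant in $O(\beta)$ is absolute. Fix $\beta\le\zeta$ small enough that $\|\xi_k\|_2\le\zeta$ for all large $H$. Then
$$y_{k+1}=y_k+\frac{\beta h_k}{30}\big(u(y_k)+\xi_k\big),$$
and Lemma 7 applies to each of these steps.

**Counting collapses.** Since $\sum\alpha_k=\infty$, the coordinate $x^0$ eventually exceeds $-H/4$. By then $\sum h_k\ge H/4$, so $y_k$ has turned through an angle of at least $\omega\beta H/120$. Every full turn visits the first quadrant and then the third.

With $\chi(t)=\tanh t+\frac13\tanh(t/3)$, the normalized return during this period is
$$R=-\frac1{50}+\frac\beta{10}\big(\chi(y_1)+\chi(y_2)\big)+o(1).$$
By compactness, there is an absolute $c'>0$ such that the bracket is at least $c'$ on the part of $K$ in the closed first quadrant, and at most $-c'$ on the part in the closed third quadrant. Each of the $\Omega(H)$ turns therefore contains a collapse of size $\epsilon_0=\beta c'/10$. ∎

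### A.4 Proof of Theorem 3

**Part (a).** There is one initial state, and there are four absorbing states with features $0,-e_1,-e_2,-e_3\in\mathbb R^3$. Thus $\|\cdot\|_{\sup}$ is the $\ell_\infty$ norm.

Set $\delta=10/\sqrt H$, $J=\lfloor1/(2\delta)\rfloor$ and $s_j=1-j\delta$. Let $p_j=1/5$ for odd $j$ and $p_j=H^{-1/2}$ for even $j$. The actions have
$$m_0=0,\qquad m_j=-\big(p_j,\ s_j/2-p_j,\ s_j^2/4\big)\quad(1\le j\le J).$$
Each $-m_j$ with $j\ge1$ has entries at least $H^{-1/2}$, with sum in $[5/16,3/4]$. So $-m_j/\gamma$ specifies valid transition probabilities, with the remaining mass sent to the state of feature zero.

Take $\theta_E=e_1$ and $\theta_0=\frac12(-1,-1,1)$. The expert chooses a nonzero action with probability at most $Je^{-\sqrt H}$.

Consider $x=x_0+t(1,1,1)$ with $0\le t\le H/6$. Put $s^*=(H/2-t)/(H/2+t)\in[\frac12,1]$. Then
$$\langle x,m_j\rangle=\frac{H/2+t}{4}\Big((s^*)^2-(s_j-s^*)^2\Big).$$
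Some $s_j$ is within $\delta$ of $s^*$, so the learner chooses action $0$ with probability $e^{-\Omega(H)}$. Hence all coordinates of $g(x)$ are negative, and $1/4\le\|g(x)\|_1\le2$.

The update is therefore $\Delta_k=\alpha_k\|g_k\|_1(1,1,1)$. The iterates stay on this line until $t$ exceeds $H/6$, which eventually happens. Each step decreases $s^*$ by at most $8/H$.

For each $j$, consider the last iterate in this period with $s^*\ge s_j$. There $0\le s^*-s_j\le8/H\le\delta/4$. The probability of a nonzero action $j\pm i$, relative to that of $j$, is at most
$$\exp(-H\delta^2i^2/16)=e^{-6.25i^2}.$$
So action $j$ has probability at least $0.99$. At this iterate $R\ge-0.002-H^{-1/2}$ if $j$ is even, and $R\le-0.198$ if $j$ is odd. These iterates occur in order of increasing $j$. They give at least $(J-2)/2\ge\sqrt H/50$ collapses of size $1/6$. ∎

**Part (b).** Parametrize the polygonal path through the iterates by its arc length $\sigma$ in the maximum norm. Write $f(\sigma)$ and $g(\sigma)$ for the values along it, and let $n(\sigma)=\|g(\sigma)\|_*\le2$. Each step has length at most $\delta=2\alpha$. By Lemma 6(b), both $g$ and $n$ are 1-Lipschitz in $\sigma$.

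On the step that starts at $\sigma_k$,
$$f'(\sigma)\le-n(\sigma_k)+\delta\le-n(\sigma)+2\delta. \tag{2}$$
Together with Lemma 6(b), this gives, for $a<b$,
$$\tfrac12\|g(b)-g(a)\|_*^2\le f(b)-f(a)+n(a)(b-a)\le\int_a^b\big(n(a)-n(\sigma)+2\delta\big)\,d\sigma. \tag{3}$$

Set $L=32H/\epsilon$, $m=\lceil2\log_2L\rceil$ and $\nu=4m\delta+1/L$. If $\nu\ge\epsilon/4$, then $\alpha\log H$ is bounded below in terms of $\epsilon$, and Proposition 1 proves the claim. So assume $\nu<\epsilon/4$. In particular, $\delta\le\epsilon/16$.

*Step 1: $n$ is almost nonincreasing.* Let $p$ minimize $n$ on an interval $[a,b]$. We claim that the minimum of $n$ on the right half of the interval is at most $n(p)+4\delta$. This is immediate if $p$ lies in that half. Otherwise, (3) gives
$$\int_p^b\big(n(\sigma)-n(p)\big)\,d\sigma\le2\delta(b-a),$$
and the claim follows because the integrand is nonnegative. Halve $m$ times and use the Lipschitz property. We obtain
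$$n(b)\le\min_{[a,b]}n+\nu\qquad\text{whenever }b-a\le L. \tag{4}$$

*Step 2: collapses occur early.* By convexity and Proposition 1, $f\le f_0$ along the path. By (1) and (2), any interval on which $n\ge\epsilon/4$ has length at most $L$.

Suppose $n(b)\ge\epsilon/2$. Then $n>\epsilon/4$ throughout $[0,b]$. Otherwise, applying (4) from the last earlier point where $n=\epsilon/4$ would give $n(b)<\epsilon/2$. Hence $b\le L$.

Since $|R-R_E|\le n$, each collapse has an endpoint where $n\ge\epsilon/2$. In any finite ordered family of collapses, all but the last therefore lie in $[0,L]$.

*Step 3: counting.* Let $[a_i,b_i]$, $i=1,\dots,N$, be these collapses, and let $\underline n(b)=\min_{[0,b]}n$. By (3) and (4),
$$\epsilon^2/2\le(b_i-a_i)\big(\underline n(a_i)-\underline n(b_i)+\nu+2\delta\big).$$
Take square roots, sum over $i$ and apply Cauchy–Schwarz. This gives $N^2\epsilon^2/2\le L\big(2+N(\nu+2\delta)\big)$. Therefore
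$$N\le\frac{2\sqrt L}{\epsilon}+\frac{2L(\nu+2\delta)}{\epsilon^2}=O_\epsilon\big(\sqrt H+\alpha H\log H\big).\qquad∎$$

**Part (c).** Use two equally likely initial states, and absorbing states with features $0,-e_1,-e_2,e_2\in\mathbb R^2$. The maximum norm is again $\ell_\infty$. Each initial state has one action with $m=0$. The other action has $m=(0,-\frac12)$ at the first state and $m=(-\frac14,\frac14)$ at the second. Let $\theta_E=(0.8,0.4)$, so that $\mu_E$ is exponentially small in $H$.

Write $x=(x^1,x^2)$. While $x^1\le-H/4$ and $|x^2|\le1$,
$$g(x)=\tfrac18\big(-1,\ \tanh(x^2/4)\big)+O(e^{-cH})$$
for an absolute $c>0$. Let $h(z)=\frac18(1+\tanh(z/4))$, and let $z^*\in(\frac1{16},\frac18)$ solve $h(z^*)=2z^*$. Start at $x_0=(-H/2,z^*)$.

With $\alpha_k=1$, each coordinate moves by $\|g_k\|_1$ against the sign of its gradient. The map $z\mapsto h(z)-z$ is 1-Lipschitz and fixes $z^*$. Induction therefore shows that, for $k\le H/2$,
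$$x_k^2=(-1)^kz^*+O(ke^{-cH}),\qquad x_k^1\le-H/2+k/4.$$
At every second step the normalized return drops by $\frac1{10}\tanh(z^*/4)-o(1)>1/1000$. This happens at least $H/5$ times. ∎

### A.5 Proof of Theorem 4

All norms in this subsection are Euclidean, and $x_{k+1}=x_k-\alpha_kg_k$.

**Part (a).** Put $E_k=\|g_k\|^2$. Lemma 6(b) and $\alpha_k\le1$ give
$$f_k-f_{k+1}\ge\alpha_k\langle g_k,g_{k+1}\rangle+\tfrac12\|g_k-g_{k+1}\|^2\ge\tfrac{\alpha_k}2(E_k+E_{k+1}). \tag{5}$$
For $t<b$, the same lemma gives
$$f_t-f_b\le\sum_{k=t}^{b-1}\alpha_k\langle g_t,g_k\rangle-\tfrac12\|g_b-g_t\|^2.$$
Compare this with the sum of (5), and expand $2\langle g_t,g_k\rangle=E_t+E_k-\|g_k-g_t\|^2$. We get
$$\|g_b-g_t\|^2+\sum_{k=t}^{b-1}\alpha_k\|g_k-g_t\|^2\le\sum_{k=t}^{b-1}\alpha_k(E_t-E_{k+1}). \tag{6}$$
The case $b=t+1$ shows that $E_k$ is nonincreasing.

**Lemma 8.** *If $E_a-E_b\le\epsilon^2/16$, then an ordered family of $\epsilon$-collapses within $[a,b]$ has at most $\sqrt{\log(1+\sum_{k=a}^{b-1}\alpha_k)}$ members.*

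*Proof.* Let $\nu=\epsilon^2/16$. For $a\le t\le b$, define averages over the future of the window:
$$w_t=1+\sum_{k=t}^{b-1}\alpha_k,\qquad \bar g_t=\frac{g_b+\sum_{k=t}^{b-1}\alpha_kg_k}{w_t},\qquad \bar E_t=\frac{E_b+\sum_{k=t}^{b-1}\alpha_kE_{k+1}}{w_t}.$$
Jensen's inequality and (6) give
$$\|g_t-\bar g_t\|^2\le E_t-\bar E_t\le\nu. \tag{7}$$
Let $\lambda_t=\alpha_t/w_{t+1}\le1$. The definitions give
$$\bar g_t-\bar g_{t+1}=\lambda_t(g_t-\bar g_t),\qquad\bar E_t-\bar E_{t+1}=\lambda_t(E_{t+1}-\bar E_t).$$
Hence, summing over $a\le t<b$,
$$\sum_t\lambda_t(E_t-\bar E_t)=\sum_t\lambda_t(E_t-E_{t+1})+\bar E_a-\bar E_b\le2\nu.$$
Also $\sum_t\lambda_t\le2\sum_t\log(1+\lambda_t)=2\log w_a$. By (7) and Cauchy–Schwarz,
$$\sum_t\|\bar g_t-\bar g_{t+1}\|\le2\sqrt{\nu\log w_a}=\frac\epsilon2\sqrt{\log w_a}.$$
A collapse moves $g$ by at least $\epsilon$. By (7), it moves $\bar g$ by at least $\epsilon/2$. ∎

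It suffices to treat a finite initial segment of the run. Let $K$ be its last index with $\|g_K\|\ge\epsilon/2$. If there is no such index, there are no collapses. Every collapse starts at or before $K$, and (1) and (5) give $\sum_{k<K}\alpha_k\le16H/\epsilon^2$.

Group the indices $0,\dots,K$ by the value of $\lfloor16E_k/\epsilon^2\rfloor$. Since $E_0\le4$, this produces at most $1+64/\epsilon^2$ consecutive windows. Lemma 8 bounds the collapses inside each window. At most one further collapse starts in a given window and ends after it. This proves (a). ∎

**Part (b).** We build an oscillating gradient flow of a polyhedral function, and then show that every run stays close to it.

*Step 1: velocities.* Set
$$A=2\epsilon,\qquad n=\Big\lfloor\sqrt{\tfrac1{20}\log_2H}\Big\rfloor,\qquad h=A/n,\qquad B=\Big\lfloor\frac1{112A^2}\Big\rfloor\ge1.$$
Form $B$ consecutive blocks, each with $2n^2+1$ pieces. Piece $j$ has a duration $\tau_j$, a height $w_j$ and an energy $\mathcal E_j$, chosen as follows.

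- Within each block, the durations are $2^{-i}H^{0.45}$ for $i=0,\dots,2n^2$.
- Within each block, the height makes $n$ round trips from $h$ to $A+h$ and back, in increments of size $h$.
- The energy starts at $3/4$. It decreases by $12h^2$ between consecutive pieces of a block, and by $4A^2$ between blocks.

Then $\mathcal E_j\in[\frac12,\frac34]$, $w_j\le1/7$ and $\tau_j\ge H^{0.35}$. The total duration $T$ is at most $\sqrt H$, and there are fewer than $H$ pieces. Define the velocity
$$v_j=(a_j,w_j),\qquad a_j=\sqrt{\mathcal E_j-w_j^2}\ge\tfrac12.$$
For $j<k$ we have $|a_j-a_k|\le(\mathcal E_j-\mathcal E_k)+\frac27|w_j-w_k|$. Since $\mathcal E_j-\mathcal E_k\le\frac14$, this implies
$$(a_j-a_k)^2\le\tfrac12(\mathcal E_j-\mathcal E_k)+(w_j-w_k)^2.$$
Therefore
$$4\langle v_j-v_k,v_k\rangle=2(\mathcal E_j-\mathcal E_k)-2\|v_j-v_k\|^2\ge(\mathcal E_j-\mathcal E_k)-4(w_j-w_k)^2.$$
The right side is nonnegative if $j$ and $k$ lie in different blocks. If $k=j+i$ lies in the same block as $j$, it is at least $4h^2(3i-i^2)$, and $\tau_k=2^{-i}\tau_j$.

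The series $\sum_{i\ge1}2^{-i}(3i-i^2)$ has sum zero, and its terms change sign once, from positive to negative. Its partial sums are thus nonnegative. We conclude that
$$\sum_{k=j+1}^{l}\tau_k\langle v_j-v_k,v_k\rangle\ge0\qquad\text{for all }j<l. \tag{8}$$

*Step 2: the instance.* Divide $[0,T]$ into consecutive intervals $I_j$ of lengths $\tau_j$. Let $y(0)=0$, and let $\dot y=v_j$ on $I_j$. Put $\Phi(t)=\int_t^T\|\dot y\|^2$. The quantity
$$b_j=\Phi(t)+\langle v_j,y(t)\rangle\qquad(t\in I_j)$$
is constant on $I_j$ and lies in $[0,2T]$.

The function $\Phi(t)-b_j+\langle v_j,y(t)\rangle$ vanishes on $I_j$ and has derivative $\langle v_j-\dot y,\dot y\rangle$. It is nonnegative after $I_j$ by (8). It is nonnegative before $I_j$ because speeds are nonincreasing, which makes that derivative nonpositive there. Thus
$$b_j-\langle v_j,y(t)\rangle\le\Phi(t),\qquad\text{with equality on }I_j. \tag{9}$$

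Use one initial state, with actions $m_0=0$ and $m_j=(-v_j,b_j/H)\in\mathbb R^3$. Each action leads deterministically to a state with feature $m_j/\gamma$, which has norm at most one. Take $\theta_0=e_3$ and $\theta_E=e_2$. The expert chooses each nonzero action with probability at most $e^{-Hh}$, so $\|\mu_E\|\le H^{-1/2}$.

Let $F(x)=\max_{j\ge0}\langle m_j,x\rangle$ and $Y(t)=(y(t),H)$. By (9) and $\Phi\ge0$, action $j$ attains $F(Y(t))$ for $t\in I_j$.

*Step 3: every run follows $Y$.* Let $X(t)$ interpolate the iterates linearly, with step $k$ lasting time $\alpha_k$. It is defined on all of $[0,T]$ because $\sum\alpha_k=\infty$, and $X(0)=Y(0)$.

Suppose $t\in I_j$ falls in step $k$, and write $\mu_k=\mu_{x_k}$. The softmax policy has entropy at most $\log H$, so $\langle\mu_k,x_k\rangle\ge F(x_k)-\log H$. Also $\|X-x_k\|\le2$, the function $F$ is 1-Lipschitz, and $\langle\mu_k,Y\rangle\le F(Y)$. Hence
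$$\langle\mu_k,X-Y\rangle\ge F(X)-F(Y)-\log H-4\ge\langle m_j,X-Y\rangle-\log H-4.$$
We have $\dot X=\mu_E-\mu_k$ and $\dot Y=-m_j+(b_j/H)e_3$. Using the crude bound $\|X-Y\|\le3T\le3\sqrt H$, we obtain
$$\frac12\frac d{dt}\|X-Y\|^2\le\log H+4+3H^{-1/2}\|X-Y\|\le\log H+13.$$
Thus $\|X-Y\|\le H^{0.26}$ on $[0,T]$.

*Step 4: counting collapses.* During step $k$, the second coordinate of $\dot X$ equals $R_E-R_k$. The steps contained entirely in $I_j$ cover a time of at least $H^{0.35}-2$. By Step 3, the time average of $R_E-R_k$ over these steps differs from $w_j$ by at most $3H^{-0.09}$. For large $H$ this is at most $h/4$, because $h\ge2H^{-0.02}/\sqrt{\log_2H}$.

Each round trip therefore contains an iterate with $R_E-R_k\le5h/4$, followed by one with $R_E-R_k\ge A+3h/4$. The drop is at least $A-h/2\ge\epsilon$. There are $Bn=\Omega(\epsilon^{-2}\sqrt{\log H})$ round trips, which proves (b). ∎
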